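\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\enorm}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
  \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\cA}{\mathcal{A}}

\title{Robust well-posedness of the primal Stokes-Darcy problem\\
by expanding a square}
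\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the well-posedness theorem of Boon, Koch, Kuchta and
Mardal for symmetric perturbed saddle point problems with a coercive leading
block, a semidefinite perturbation, and a coupling that is continuous and
inf-sup stable in a semi-norm. The dual norm of the first equation is squared,
and the second equation is inserted in the cross term. One inequality then
gives stability, with a better constant than the original one. A single further
lemma yields parameter-robust well-posedness of their three Stokes-Darcy
formulations at the continuous level, for mixed boundary conditions and an
interface with Lipschitz normal that stays away from the no-slip boundary.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this work, we revisit the analysis behind the monolithic Stokes-Darcy
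solvers of Boon, Koch, Kuchta and Mardal \cite{BKKM}. Their main theoretical
result \cite[Thm.~3.1]{BKKM} concerns systems
\[
  Au+B'p=f,\qquad Bu-Cp=g,
\]
in which $A$ is an inner product, $C$ is a semi-inner product, and $B$ is
continuous and inf-sup stable with respect to a semi-norm $|\cdot|_B$. It states
that the system is well-posed in the norm
$(\|u\|_A^2+|p|_B^2+|p|_C^2)^{1/2}$, with bounds that depend only on the two
constants of $B$. Through operator preconditioning \cite{MW}, this theorem
leads to block-diagonal preconditioners for three formulations of the coupled
problem.

Results of this type have a long history
\cite{Braess,BBF,Zulehner}; see \cite{FNPS} for recent estimates for penalized
problems. Broadly, the proofs that we know follow one of three routes. The first
builds a test function, bounds the form from below, and bounds the norm of the
test function from above. This is the route of \cite{BKKM,HKLP}, and the
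T-coercivity method \cite{BC} makes it systematic. The second is the classical
energy argument \cite{BBF}, which tests with $(u,-p)$, estimates $p$ separately
from the first equation, and combines the two estimates. The third eliminates
$u$ and inverts the Schur complement $C+BA^{-1}B'$. Bijectivity follows quickly
in this way, after which the inverse is estimated in the Schur complement norm
and the result is transferred to the given norm. Sharp bounds along these lines
are due to Sogn and Zulehner \cite{SZ} and, for $C=0$, to Bacuta \cite{Bacuta}.

Our proof rests on the identity
\begin{equation}\label{eq:intro}
  \|f\|_{V'}^2=\|u\|_A^2+\|B'p\|_{V'}^2+2|p|_C^2+2\langle g,p\rangle ,
\end{equation}
which is the square of the first equation, with the second equation inserted in
the cross term. All three parts of the norm appear at once and with the right
sign. No test function has to be built or bounded, there are no separate
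estimates for $u$ and $p$, and no Schur complement is inverted. Expanding a
residual norm is a familiar device. It gives the inf-sup identity for the heat
equation \cite{ESV} and the error equalities of \cite{AP}, and \eqref{eq:intro}
can be seen as an exact form of the energy argument. We are not aware of an
earlier proof of the present theorem from \eqref{eq:intro}, and it is the proof,
not the theorem, that we put forward.

We also shorten the passage to the Stokes-Darcy problem, under the geometric
assumptions (G1)--(G2) below. In \cite{BKKM}, the condition on $B$ is verified
twice, each time with a divergence-free extension of interface data. Here, one
lemma covers all three formulations, and the extension is a product with a fixed
vector field. The idea of estimating the two multipliers one after the other is
taken from the theory of inf-sup conditions on product spaces \cite{GS}.

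Section~\ref{sec:problem} recalls the three formulations and illustrates
\eqref{eq:intro} on one of them. In Section~\ref{sec:abstract}, we prove the
abstract theorem and then apply it. The statement and proof of
Theorem~\ref{thm:main} do not depend on Section~\ref{sec:problem}.

\section{Problem formulation}\label{sec:problem}

Consider disjoint, bounded, connected Lipschitz domains
$\Omega_S,\Omega_D\subset\mathbb{R}^d$, $d\in\{2,3\}$, that meet along an
interface $\Gamma$. On $\Gamma$, we write $\bn$ for the unit normal pointing out
of $\Omega_S$ and $\btau:=\boldsymbol{I}-\bn\otimes\bn$. With $\beps$ the
symmetric gradient and $\bsig:=2\mu\beps(\bu)-p_S\boldsymbol{I}$, the model reads
\begin{gather*}
  -\nabla\cdot\bsig=\boldsymbol{f}_S,\quad \nabla\cdot\bu=0\quad\text{in }\Omega_S,
  \qquad -\nabla\cdot(\kappa\nabla p_D)=f_D\quad\text{in }\Omega_D,\\
  \btau\bsig\bn+\beta_\tau\btau\bu=0,\quad
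  \bn\cdot\bsig\bn+p_D=0,\quad
  \bn\cdot(\bu+\kappa\nabla p_D)=0\quad\text{on }\Gamma,
\end{gather*}
with constants $\mu,\kappa>0$ and $\beta_\tau\ge0$. The rest of
$\partial\Omega_S$ is split into a no-slip part $\Gamma_S^{u}$ and a
traction-free part $\Gamma_S^{\sigma}$. The rest of $\partial\Omega_D$ is split
into a part $\Gamma_D^p$, where $p_D=0$, and a no-flux part. We assume:
\begin{itemize}
\item[(G1)] $\Gamma_S^u$ and $\Gamma_D^p$ have positive surface measure, and
  $\Gamma_S^\sigma$ contains a nonempty relatively open subset of
  $\partial\Omega_S$.
\item[(G2)] $\bn$ is Lipschitz on $\Gamma$ (for instance, $\Gamma$ is flat), and
  $\operatorname{dist}(\Gamma,\Gamma_S^u)>0$.
\end{itemize}
These conditions make explicit the setting of \cite{BKKM}, where the interface
ends on the traction boundary, and where the proofs use Korn's inequality and
the trace properties \eqref{eq:trace}--\eqref{eq:lift} below. Those two
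properties are our only use of (G2).

\subsection{Three variational formulations}

Let $\bV_S:=\bH^1_{0,\Gamma_S^u}(\Omega_S)$, $Q_S:=L^2(\Omega_S)$ and
$Q_D:=H^1_{0,\Gamma_D^p}(\Omega_D)$, where the subscript indicates the part of
the boundary on which traces vanish. We denote the $L^2(\Sigma)$ inner product
by $(\cdot,\cdot)_\Sigma$. For $\gamma\ge0$, $q\in Q_S$ and
$\lambda\in L^2(\Gamma)$, set
\begin{align*}
  a_\gamma(\bu,\bv)&:=2\mu(\beps(\bu),\beps(\bv))_{\Omega_S}
   +\beta_\tau(\btau\bu,\btau\bv)_\Gamma+\gamma(\bn\cdot\bu,\bn\cdot\bv)_\Gamma,\\
  b(\bv;q,\lambda)&:=-(q,\nabla\cdot\bv)_{\Omega_S}+(\lambda,\bn\cdot\bv)_\Gamma .
\end{align*}
Below, $f$ and $g$ are arbitrary bounded linear functionals, the equations hold
for all test functions in the solution space, and $\beta_n>0$ is a further
parameter.

The \emph{Trace formulation}, which goes back to \cite{DMQ}, seeks
$(\bu,p_S,p_D)\in\bV_S\times Q_S\times Q_D$ with
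\begin{equation}\label{eq:Tr}
\begin{aligned}
  a_0(\bu,\bv)+b(\bv;p_S,p_D)&=f(\bv),\\
  b(\bu;q_S,q_D)-\kappa(\nabla p_D,\nabla q_D)_{\Omega_D}&=g(q_S,q_D).
\end{aligned}
\end{equation}
The \emph{Lagrange multiplier formulation} has an additional unknown
$p_\Gamma\in L^2(\Gamma)$ and reads
\begin{equation}\label{eq:La}
\begin{aligned}
  a_0(\bu,\bv)+b(\bv;p_S,p_\Gamma)&=f(\bv),\\
  b(\bu;q_S,q_\Gamma)-\kappa(\nabla p_D,\nabla q_D)_{\Omega_D}
  -\beta_n^{-1}(p_D-p_\Gamma,q_D-q_\Gamma)_\Gamma&=g(q_S,q_D,q_\Gamma).
\end{aligned}
\end{equation}
The \emph{Robin formulation} is \eqref{eq:Tr} with $a_{\beta_n}$ in place of
$a_0$.

\subsection{Motivating example}

Take $g=0$ in \eqref{eq:Tr}, and measure functionals on $\bV_S$ in the norm dual
to $a_0$. The first equation splits the load $f$ into a viscous force
$a_0(\bu,\cdot)$ and a pressure force $b(\cdot\,;p_S,p_D)$. The inner product of
these two forces is $b(\bu;p_S,p_D)$, and by the second equation this equals
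$\kappa\|\nabla p_D\|_{\Omega_D}^2\ge0$. Hence the forces cannot cancel, and
\[
  \|f\|_{\bV_S'}^2=a_0(\bu,\bu)+\|b(\cdot\,;p_S,p_D)\|_{\bV_S'}^2
  +2\kappa\|\nabla p_D\|_{\Omega_D}^2
\]
for all values of the parameters. The fractional interface norm of \cite{BKKM}
will appear when we evaluate the middle term.

\section{Abstract setting}\label{sec:abstract}

\subsection{Notation and preliminaries}

All spaces are real, a prime marks a dual space or an adjoint, and
$\langle\cdot,\cdot\rangle$ is the duality pairing. The norms of $L^2(\Sigma)$
and $H^s(\Sigma)$ are $\|\cdot\|_\Sigma$ and $\|\cdot\|_{s,\Sigma}$. We take
$H^{1/2}(\Gamma)$ to be the space of traces on $\Gamma$ of $H^1(\Omega_S)$, with
the quotient norm, and $H^{-1/2}(\Gamma)$ to be its dual. The constants hidden
in $\lesssim$ and in the two-sided relation $\eqsim$ depend on the geometry
only.

The applications rely on three classical facts besides the trace theorem. Under
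(G1), we have Korn's inequality
$\|\bv\|_{1,\Omega_S}\lesssim\|\beps(\bv)\|_{\Omega_S}$ on $\bV_S$ and
Poincar\'e's inequality $\|q\|_{1,\Omega_D}\lesssim\|\nabla q\|_{\Omega_D}$ on
$Q_D$. Moreover, each $q\in L^2(\Omega_S)$ of mean zero is the divergence of
some $\bv\in\bH^1_0(\Omega_S)$ with
$\|\bv\|_{1,\Omega_S}\lesssim\|q\|_{\Omega_S}$ \cite[Ch.~I, Cor.~2.4]{GR}.
None of these is needed for Theorem~\ref{thm:main}.

\subsection{Well-posedness theory of perturbed saddle point problems}

We consider the symmetric operator
\[
  \cA:=\begin{bmatrix}A&B'\\B&-C\end{bmatrix}:X\to X',\qquad X:=V\times Q,
\]
under the hypotheses of \cite[Thm.~3.1]{BKKM}:
\begin{itemize}
\item[(A1)] $\langle Au,v\rangle$ is an inner product on $V$, with norm
  $\|\cdot\|_A$.
\item[(A2)] There are a semi-norm $|\cdot|_B$ on $Q$ and constants
  $0<\zeta_0\le\zeta_\infty<\infty$ such that
  \[
    \zeta_0|q|_B\le\|B'q\|_{V'}
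    =\sup_{v\ne0}\frac{\langle Bv,q\rangle}{\|v\|_A}\le\zeta_\infty|q|_B
    \qquad\forall q\in Q.
  \]
\item[(A3)] $\langle Cp,q\rangle$ is a semi-inner product on $Q$, with semi-norm
  $|\cdot|_C$.
\item[(A4)] $X$ is complete in the norm given by
  \[
    \enorm{(v,q)}^2:=\|v\|_A^2+\|q\|_Q^2,\qquad \|q\|_Q^2:=|q|_B^2+|q|_C^2 .
  \]
\end{itemize}
Dual norms refer to these norms, so that
$\|(f,g)\|_{X'}^2=\|f\|_{V'}^2+\|g\|_{Q'}^2$. Note that $A$ is the Riesz map of
$V$, and that the inner product of $V'$ is $\langle f,A^{-1}h\rangle$. The
semi-norm $|\cdot|_B$ need not come from a semi-inner product. By (A2), it is
equivalent to one that does, so $X$ is reflexive in any case.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A4)} and let $\xi:=\min\{1,\zeta_0^2/2\}$. Then
$\cA:X\to X'$ is an isomorphism, and
\begin{equation}\label{eq:bounds}
  \xi\,\enorm{x}\le\|\cA x\|_{X'}\le(1+\zeta_\infty)\enorm{x}
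  \qquad\forall x\in X.
\end{equation}
\end{theorem}

\begin{proof}
Let $x=(u,p)$ and $(f,g):=\cA x$. We square $f=Au+B'p$ and insert $Bu=Cp+g$:
\begin{align*}
  \|f\|_{V'}^2
  &=\|u\|_A^2+\|B'p\|_{V'}^2+2\langle Bu,p\rangle\\
  &=\|u\|_A^2+\underbrace{\|B'p\|_{V'}^2+2|p|_C^2}_{\ge\,2\xi\|p\|_Q^2}
    +2\langle g,p\rangle .
\end{align*}
Since $2\langle g,p\rangle\ge-\xi\|p\|_Q^2-\xi^{-1}\|g\|_{Q'}^2$, we obtain
\begin{equation}\label{eq:weighted}
  \|u\|_A^2+\xi\|p\|_Q^2\le\|f\|_{V'}^2+\xi^{-1}\|g\|_{Q'}^2 .
\end{equation}
As $\xi\le1$, this gives the lower bound in \eqref{eq:bounds}. The upper bound
is the Cauchy-Schwarz inequality applied to each bracket in
\[
  \langle\cA x,(v,q)\rangle\le\bigl(\|u\|_A\|v\|_A+|p|_C|q|_C\bigr)
  +\zeta_\infty\bigl(|p|_B\|v\|_A+\|u\|_A|q|_B\bigr).
\]
By \eqref{eq:bounds}, $\cA$ is injective with closed range. If $y\in X$
annihilates the range, then $\cA y=0$ by symmetry, and so $y=0$. Since $X$ is
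reflexive, the range is all of $X'$.
\end{proof}

\begin{remark}
The lower bound in \eqref{eq:bounds} is the inf-sup condition for $\cA$. The
constant found in \cite{BKKM} is
$\min\{1,\zeta_0^2\}\big/\bigl(2\sqrt{\max\{2,1+2\zeta_0^2\}}\bigr)$, and $\xi$
is at least $\sqrt2$ times as large. For $\zeta_0^2\le2$, equality holds in
\eqref{eq:weighted} for $V=Q=\mathbb{R}$, $A=1$, $B=\zeta_0$, $C=0$,
$|p|_B=|p|$ and $(u,p)=(-\zeta_0/2,1)$. The unweighted bound \eqref{eq:bounds}
is not optimal in general: for $C=0$ and $\zeta_0^2<2$, the constant
$(\sqrt{1+4\zeta_0^2}-1)/2$ of \cite{Bacuta} is larger than $\xi$, by a factor
below two.
\end{remark}

\subsection{The coupling operator}

We now verify (A2) for the three formulations simultaneously. Fix $\gamma\ge0$
and equip $V=\bV_S$ with $\|\bv\|_A^2:=a_\gamma(\bv,\bv)$. For
$\phi\in H^{1/2}(\Gamma)$ and $\lambda\in L^2(\Gamma)$, let
\begin{equation}\label{eq:W}
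  \|\phi\|_{W_\gamma}^2:=2\mu\|\phi\|_{\frac12,\Gamma}^2+\gamma\|\phi\|_\Gamma^2,
  \qquad
  \|\lambda\|_{W_\gamma'}:=\sup_{\phi\ne0}
  \frac{(\lambda,\phi)_\Gamma}{\|\phi\|_{W_\gamma}} .
\end{equation}

We first record the standard trace and lifting properties. By (G2), the map that
equals $\bn$ on $\Gamma$ and $0$ on $\Gamma_S^u$ is Lipschitz, so it extends to
a Lipschitz field $\bN$ on $\mathbb{R}^d$. The function $\bN\cdot\bv$ has trace
$\bn\cdot\bv$ on $\Gamma$, and Korn's inequality gives
\begin{equation}\label{eq:trace}
  \|\bn\cdot\bv\|_{\frac12,\Gamma}\lesssim\|\beps(\bv)\|_{\Omega_S}
  \qquad\forall\bv\in\bV_S .
\end{equation}
Conversely, if $w\in H^1(\Omega_S)$ is the extension of
$\phi\in H^{1/2}(\Gamma)$ of least norm, then $\bv_\phi:=w\bN\in\bV_S$ satisfies
\begin{equation}\label{eq:lift}
  \bv_\phi|_\Gamma=\phi\bn,\qquad
  \|\bv_\phi\|_{1,\Omega_S}\lesssim\|\phi\|_{\frac12,\Gamma}.
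\end{equation}
Next, fix a smooth field $\bz$ that vanishes on
$\partial\Omega_S\setminus\Gamma_S^\sigma$ and has
$\int_{\Omega_S}\nabla\cdot\bz=1$. A bump function times the vertical direction
of a graph chart in $\Gamma_S^\sigma$ will do, after scaling. For $q\in Q_S$
with integral $m$, the function $q-m\nabla\cdot\bz$ has mean zero and is thus
the divergence of a field in $\bH^1_0(\Omega_S)$. Adding $m\bz$ to that field,
we obtain $\bv_q\in\bV_S$ with
\begin{equation}\label{eq:div}
  \nabla\cdot\bv_q=q,\qquad \bv_q|_\Gamma=0,\qquad
  \|\bv_q\|_{1,\Omega_S}\lesssim\|q\|_{\Omega_S}.
\end{equation}

\begin{lemma}\label{lem:B}
Assume \textup{(G1)--(G2)}. For all $q\in Q_S$ and $\lambda\in L^2(\Gamma)$,
\[
  \|b(\cdot\,;q,\lambda)\|_{V'}^2\eqsim
  (2\mu)^{-1}\|q\|_{\Omega_S}^2+\|\lambda\|_{W_\gamma'}^2 ,
\]
uniformly in $\mu>0$, $\beta_\tau\ge0$ and $\gamma\ge0$.
\end{lemma}

\begin{proof}
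Write $\ell:=b(\cdot\,;q,\lambda)$. The upper bound follows from
$(2\mu)^{1/2}\|\nabla\cdot\bv\|_{\Omega_S}\lesssim\|\bv\|_A$ and from
$\|\bn\cdot\bv\|_{W_\gamma}\lesssim\|\bv\|_A$, which is a consequence of
\eqref{eq:trace}. For the lower bound, $\bv_q$ vanishes on $\Gamma$, so
\[
  \|q\|_{\Omega_S}^2=-\ell(\bv_q)\lesssim
  \|\ell\|_{V'}(2\mu)^{1/2}\|q\|_{\Omega_S},
\]
that is, $(2\mu)^{-1/2}\|q\|_{\Omega_S}\lesssim\|\ell\|_{V'}$. The field
$\bv_\phi$ has no tangential trace on $\Gamma$, so
$\|\bv_\phi\|_A\lesssim\|\phi\|_{W_\gamma}$. Using the bound on $q$,
\[
  (\lambda,\phi)_\Gamma=\ell(\bv_\phi)+(q,\nabla\cdot\bv_\phi)_{\Omega_S}
  \lesssim\bigl(\|\ell\|_{V'}+(2\mu)^{-1/2}\|q\|_{\Omega_S}\bigr)\|\bv_\phi\|_A
  \lesssim\|\ell\|_{V'}\|\phi\|_{W_\gamma}.\qedhere
\]
\end{proof}

In the three theorems that follow, \emph{uniformly well-posed} means that the
operator of the problem is an isomorphism, and that its norm and the norm of its
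inverse are bounded independently of $\mu,\kappa,\beta_n>0$ and
$\beta_\tau\ge0$. The norms are those of \cite[Thms.~3.2--3.4]{BKKM}.

\subsection{The Trace formulation}

\begin{theorem}\label{thm:Tr}
Under \textup{(G1)--(G2)}, problem \eqref{eq:Tr} is uniformly well-posed in the
norm whose square is
\[
  a_0(\bu,\bu)+(2\mu)^{-1}\|p_S\|_{\Omega_S}^2
  +(2\mu)^{-1}\|p_D\|_{-\frac12,\Gamma}^2+\kappa\|\nabla p_D\|_{\Omega_D}^2 .
\]
\end{theorem}

\begin{proof}
Take $Q=Q_S\times Q_D$. Let the two middle terms be $|\cdot|_B^2$ and the last
term be $|\cdot|_C^2$. For fixed parameters, the Korn, Poincar\'e and trace
inequalities make the norm equivalent to that of $\bH^1\times L^2\times H^1$,
so (A1), (A3) and (A4) hold. The constants in this equivalence do not enter
\eqref{eq:bounds}. Condition (A2) is Lemma~\ref{lem:B} with $\gamma=0$ and
$\lambda=p_D|_\Gamma$. Theorem~\ref{thm:main} now applies.
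\end{proof}

\subsection{The Lagrange multiplier formulation}

\begin{theorem}\label{thm:La}
Under \textup{(G1)--(G2)}, problem \eqref{eq:La} is uniformly well-posed in the
norm whose square is
\[
  a_0(\bu,\bu)+(2\mu)^{-1}\|p_S\|_{\Omega_S}^2
  +(2\mu)^{-1}\|p_\Gamma\|_{-\frac12,\Gamma}^2
  +\kappa\|\nabla p_D\|_{\Omega_D}^2+\beta_n^{-1}\|p_D-p_\Gamma\|_\Gamma^2 .
\]
\end{theorem}

\begin{proof}
We argue as before with $Q=Q_S\times Q_D\times L^2(\Gamma)$ and
$\lambda=p_\Gamma$. The last two terms now form $|\cdot|_C^2$. For fixed
parameters they control $\|p_\Gamma\|_\Gamma\le\|p_D-p_\Gamma\|_\Gamma+\|p_D\|_\Gamma$,
so the norm is equivalent to the product norm and (A4) holds.
\end{proof}

\subsection{The Robin formulation}

For $\gamma=\beta_n$, the dual norm in \eqref{eq:W} is that of the sum space
$(2\mu)^{-1/2}H^{-1/2}(\Gamma)+\beta_n^{-1/2}L^2(\Gamma)$:
\begin{equation}\label{eq:sum}
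  \|\lambda\|_{W_{\beta_n}'}^2=\inf_{\eta\in L^2(\Gamma)}
  \Bigl((2\mu)^{-1}\|\lambda-\eta\|_{-\frac12,\Gamma}^2
  +\beta_n^{-1}\|\eta\|_\Gamma^2\Bigr).
\end{equation}
Indeed, $\phi\mapsto(\phi,\phi)$ embeds $W_{\beta_n}$ isometrically in the
weighted product $H^{1/2}(\Gamma)\times L^2(\Gamma)$, and the norm of a
functional on a subspace is the least norm of its extensions.

\begin{theorem}\label{thm:Ro}
Under \textup{(G1)--(G2)}, the Robin formulation is uniformly well-posed in the
norm whose square is
\[
  a_{\beta_n}(\bu,\bu)+(2\mu)^{-1}\|p_S\|_{\Omega_S}^2
  +\|p_D\|_{W_{\beta_n}'}^2+\kappa\|\nabla p_D\|_{\Omega_D}^2 ,
\]
with the interface term given by \eqref{eq:sum}.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:Tr} with $\gamma=\beta_n$.
\end{proof}

The norms in Theorems~\ref{thm:Tr}--\ref{thm:Ro} are Hilbert norms. If
$\mathcal{B}:X'\to X$ is the corresponding Riesz map, which is the
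preconditioner proposed in \cite{BKKM}, then \eqref{eq:bounds} bounds the
condition number of $\mathcal{B}\cA$ by $(1+\zeta_\infty)/\xi$. By
Lemma~\ref{lem:B}, this number depends on the geometry only.

\section{Conclusions and outlook}

When the leading block is an inner product and the perturbation is semidefinite,
the stability of a symmetric saddle point problem can be read off from the
square of its first equation. For the three primal Stokes-Darcy formulations
under (G1)--(G2), what remains is the evaluation of one dual norm, which is the
content of Lemma~\ref{lem:B}.

As in the analysis of \cite{BKKM}, these three results concern the continuous
problems. Theorem~\ref{thm:main} applies equally to finite-dimensional spaces,
but mesh-independent bounds then require a discrete counterpart of
Lemma~\ref{lem:B} for the scheme at hand, which we have not addressed.

\end{document}
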